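# The price of target preservation with two, three and many amounts

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint imputation of positive amounts is *target-preserving* if its predictive law for each ratio depends on the observed amounts only through that ratio. With two amounts this requirement costs nothing. We study its cost for more amounts in regression models for log ratios with standard Gaussian errors.

For any symmetric class of regression functions that is totally bounded in $L^2$, three amounts control every fixed number. A three-amount fit with sufficiently small risk and sensitivity implies an accurate $k$-amount fit that satisfies Aitchison's subcompositional coherence exactly. We give a necessary and sufficient condition for such fits to exist.

Now consider $s$-sparse regression on $p$ standard Gaussian covariates, with coefficient norm at most one and $s\le p^\gamma$, $\gamma<1/2$. The sample size needed for a small fixed error has order $s\log p$ with two amounts, $s^2\log p$ with any fixed number from three on, and $p$ when the number is unrestricted. The three-amount lower bound also holds for fits that are only approximately target-preserving. We do not claim that the constructions are computationally efficient.

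## 1 Introduction

A completed household file is used for more than one ratio. Debt, residence value and income give debt-to-value, debt-to-income and value-to-income, and one joint imputation must serve all three. It is natural to ask that the predicted debt-to-value ratio stay the same whenever the observed debt-to-value ratios stay the same, and likewise for the other two. This paper asks how much accuracy that requirement costs.

The question comes from the study with running title *Target-preserving diagnostics*, cited here as TPD. That study rescales two amounts by a household-specific factor, refits, and compares the results. Its Proposition 3.1 shows that a joint Gaussian fit with a shared linear operator is unaffected, and its Appendix A.2 considers several log contrasts. The argument does not cover designs or penalties chosen from the amounts. Its experiments find no fixed relation between invariance and estimation error. Two questions remain: whether invariance forces linear fitting, and whether it can force a loss of accuracy.

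The answers depend on the number $k$ of amounts. With two amounts, any method can be applied to the log ratio. With three, the predicted log ratios must be the marginals of a triple that sums to zero, although each is computed from its own data. Within the Gaussian regression model of Section 2, we identify exactly when this is compatible with consistent prediction (Theorem 3.1). No further obstruction appears at any larger fixed $k$. A new one appears when $k$ is unrestricted, and it ties the fit to linear smoothers (Theorem 3.4). Table 1 shows that the three cases differ in sparse regression.

**Table 1: Sample size needed for a small fixed prediction error.**

| Number of amounts | Order of the sample size |
|---|---|
| Two | $s\log p$ |
| Any fixed $k\ge3$ | $s^2\log p$ |
| Unrestricted | $p$ |

The model has standard Gaussian covariates and errors, $\|\beta\|_2\le1$ and $\|\beta\|_0\le s\le p^\gamma$ with $\gamma<1/2$. Constants depend on the error level, on $\gamma$ and, in the second row, on $k$ (Theorem 4.1).

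The invariance principle itself is old. It is the pairwise form of subcompositional coherence in the log-ratio approach of Aitchison (1986). Scealy and Welsh (2014) criticize that principle as too restrictive, and Greenacre et al. (2023) argue that approximate coherence is enough in practice. McConway (1981) derived linearity from a related marginalization property in opinion pooling. We know of no earlier determination of the principle's cost in sample size for prediction, or of a reduction from $k$ amounts to three.

Several tools are borrowed. Lemma A.1 is a form of the metric embedding theorem of Deza and Maehara (1990). Charikar et al. (2009) used local Euclidean embeddings to build consistent local distributions. Rounding by complex Gaussian phases appears in Goemans and Williamson (2004). The scale $s\sqrt{\log p/n}$ is the minimax length of a confidence interval for a dense linear functional (Cai and Guo, 2017), and we use their type of second-moment calculation. Prediction at a random covariate ordinarily has the faster rate $\sqrt{s\log p/n}$. Here a third amount imposes the sample size of the confidence problem on prediction.

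The results concern worst-case sensitivity and minimax risk, and their constants are not optimized. Section 2 defines the model. Section 3 gives the general results, Section 4 applies them to two regression models, and Section 5 concludes. The appendices contain the remaining proofs.

## 2 Amounts, targets and risk

### 2.1 Regression model for a log ratio

Let $X_1,\dots,X_n$ be the covariates of $n\ge1$ observed households, and $X_0$ those of a household to be imputed. They are independent and identically distributed Euclidean vectors. Write $\mathbf X=(X_0,\dots,X_n)$. Throughout, $\mathcal F$ is a class of Borel functions satisfying

$$\mathcal F=-\mathcal F,\qquad \sup_{f\in\mathcal F}Ef(X_0)^2\le B^2,\qquad \mathcal F\text{ is totally bounded in }L^2. \tag{2.1}$$

A log ratio follows the model if its observed values $\ell\in\mathbb R^n$ satisfy

$$\ell=(f(X_1),\dots,f(X_n))^\top+e,\qquad e\sim N(0,I_n)\text{ independent of }\mathbf X, \tag{2.2}$$

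for some $f\in\mathcal F$. The law to be predicted is $N(t,1)$, where $t=f(X_0)$.

We call $(\mathbf X,\ell,t)$ a *record* and denote the space of records by $\Omega$. The law of the record is $P_f$, and $P_\pi$ is its mixture under a prior $\pi$ on $\mathcal F$. Appendix A.4 treats unknown error laws.

### 2.2 Target preservation and coherence

Let $z_a\in\mathbb R^n$ hold the observed logarithms of amount $a$. A *$k$-amount fit* $Q$ is a Markov kernel that assigns to $(\mathbf X,z_1,\dots,z_k)$ a law for the imputed log amounts $(Z_1^*,\dots,Z_k^*)$. Laws on the line are compared by

$$\rho(\mu,\nu)=\inf E\{|Y-Y'|\wedge1\},\qquad Y\sim\mu,\ Y'\sim\nu .$$

The infimum over couplings is attained. The metric $\rho$ is jointly convex and metrizes weak convergence.

The *sensitivity* $\eta(Q)$ is the supremum of the $\rho$-distance between the laws of $Z_a^*-Z_b^*$ at two data sets. The supremum runs over $a\ne b$ and over data sets that share $\mathbf X$ and $z_a-z_b$. The fit is *target-preserving* if $\eta(Q)=0$. This applies the TPD diagnostic to each ratio in turn, allowing every change that leaves that ratio fixed.

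The fit is *coherent* if the same property holds jointly for every subset $A$ of the amounts. That is, the law of $(Z_a^*-Z_b^*)_{a,b\in A}$ depends only on $\mathbf X$ and $(z_a-z_b)_{a,b\in A}$. Our lower bounds use only the pairwise property, and our constructions are coherent.

### 2.3 Prediction risk and estimation error

Let $\Psi_{ab}(\mathbf X,\ell)$ be the law of $Z_a^*-Z_b^*$ when $z_a=\ell$ and the other columns are zero. The risk is

$$r(Q)=\max_{a\ne b}\ \sup_{f\in\mathcal F}E_f\,\rho\{\Psi_{ab}(\mathbf X,\ell),N(t,1)\}. \tag{2.3}$$

Any other data with $z_a-z_b=\ell$ change the loss by at most $\eta(Q)$. For a target-preserving fit, (2.3) is therefore the risk whatever the remaining amounts may be.

Let $R_k$ and $R_k^c$ be the infima of $r(Q)$ over target-preserving and coherent fits. Then $R_k\le R_k^c$. Discarding an amount shows that $R_k\le R_{k+1}$, and we set $R_\infty=\sup_kR_k$. Any predictor of one log ratio defines a two-amount fit, so $R_2$ is the unconstrained minimax risk.

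This risk governs the augmented estimator in TPD. Train the fit separately from a panel of $H$ independent households from the same model, each observed independently with probability $p_0\in(0,1)$. Let $c$ and $c^0$ be the fitted and true conditional probabilities that the log ratio exceeds a threshold. TPD's equation (A.11) gives

$$H\cdot\mathrm{MSE}=\frac{1-p_0}{p_0}\left\{Ec^0(1-c^0)+E(c-c^0)^2\right\}. \tag{2.4}$$

Average the last term over a standard normal threshold. Both this weighted squared distance and $\rho$ are bounded and characterize weak convergence to a normal law. When $B$ is bounded, $t$ is tight. The averaged excess MSE therefore vanishes exactly when the expected $\rho$-loss does.

## 3 Target-preserving fits in a general model

### 3.1 Inconsistent cycles

Let $E(j,w)\subset\Omega^j$ be the closed set of $j$-tuples of records that share $\mathbf X$ and satisfy

$$\ell_1+\dots+\ell_j=0,\qquad |t_1+\dots+t_j|\ge w. \tag{3.1}$$

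The observed log ratios in such a tuple close a cycle, but the correct predictions do not. Define

$$\Delta(j,w)=\sup\mu\{E(j,w)\}.$$

The supremum is over priors $\pi$ and nonnegative measures $\mu$ on $\Omega^j$ whose marginals are each at most $P_\pi$. Thus $\Delta$ is large when an inconsistent cycle can be assembled from records that are individually typical.

**Theorem 3.1 (Three amounts control every fixed number).** *Assume (2.1) and (2.2). Let $k\ge3$ and $\alpha=\log_2\{k/(k-1)\}$. The following hold with an absolute constant $C$.*

*(a) For every three-amount fit $Q$, every $j\ge1$ and every $0<w\le1$,*
$$\Delta(j,w)\le30j^3w^{-3}\{r(Q)+\eta(Q)\}.$$

*(b) For every integer $L\ge2$, with $J=kL$,*
$$R_k^c\le C(1+B)L^{-\alpha/4}+2J^2\max_{j\le J}\Delta(j,1/J).$$

*(c) For every three-amount fit $Q$,*
$$R_3\le R_k\le R_k^c\le C(B+k^8)\{r(Q)+\eta(Q)\}^{1/(25k)}.$$

The bounds do not involve $n$, the covariate dimension or the size of $\mathcal F$. Part (a) is proved in Section 3.2. Parts (b) and (c) follow from Section 3.3 and Appendix A.2.

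**Corollary 3.2 (Existence of consistent fits).** *Along any sequence of sample sizes and models satisfying (2.1) and (2.2) with bounded $B$, the following are equivalent.*

1. *There are three-amount fits whose risk and sensitivity both tend to zero.*
2. *$\Delta(j,w)\to0$ for every fixed $j$ and $w>0$.*
3. *For every fixed $k\ge3$, there are exactly coherent $k$-amount fits whose risk tends to zero.*

*Proof.* Part (a) shows that 1 implies 2. For 2 implies 3, take the limit along the sequence in part (b) and then let $L$ grow. Taking $k=3$ shows that 3 implies 1. ∎

### 3.2 The obstruction for three amounts

*Proof of Theorem 3.1(a).* Since $P_\pi(\ell=0)=0$, we may assume $j\ge2$. Write $r=r(Q)$ and $\eta=\eta(Q)$. Fix $\mathbf X$, and let $\Psi$ be the average of the six predictors $\Psi_{ab}$. Apply $Q$ after a uniformly random relabeling of the amounts, and undo the relabeling in the output. By convexity, each imputed difference then has a law within $\eta$ of $\Psi(z_a-z_b)$.

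Apply this fit to the columns $(y+\ell,y,0)$ and couple each difference optimally to the corresponding value of $\Psi$. This gives variables $Y,Y',Y''$ with laws $\Psi(y),\Psi(\ell),\Psi(y+\ell)$ and

$$E\{|Y+Y'-Y''|\wedge1\}\le3\eta .$$

In the same way, $\Psi(\ell)$ and $\Psi(-\ell)$ have a coupling with $E\{|Y+Y'|\wedge1\}\le2\eta$.

Take a tuple in $E(j,w)$. Glue the triples along the partial sums of $\ell_1,\dots,\ell_{j-1}$, and finish with the pair for $\pm\ell_j$. We obtain $Y_i\sim\Psi(\ell_i)$ with $E\{|\sum_iY_i|\wedge1\}\le3j\eta$. Couple each $Y_i$ optimally to $G_i\sim N(t_i,1)$.

Whatever their dependence, $S=\sum_iG_i$ has $|ES|\ge w$ and variance at most $j^2$. Cantelli's inequality gives $P(|S|>w/2)\ge w^2/(w^2+4j^2)$. Hence

$$\frac{w^3}{10j^2}\le E\{|S|\wedge1\}\le3j\eta+\sum_{i=1}^j\rho\{\Psi(\ell_i),N(t_i,1)\}.$$

Integrate over $E(j,w)$ against a measure with marginals at most $P_\pi$. The right side contributes at most $3j\eta+jr$. ∎

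### 3.3 A coherent fit for a fixed number of amounts

The converse starts from a set of records with no short inconsistent cycle. The fit must be defined, and exactly coherent, on all data sets, including those far from the model. We encode predictions as phases of a complex Gaussian vector. Its covariances are specified pair by pair, so coherence is automatic once they form a positive semidefinite matrix.

Call a set of records *symmetric* if it is invariant under $(\mathbf X,\ell,t)\mapsto(\mathbf X,-\ell,-t)$.

**Proposition 3.3 (Coherent extension).** *Let $k\ge3$, $L\ge2$ and $w=1/(kL)$. Let $\mathcal D\subset\Omega$ be compact and symmetric, with $\mathcal D^j\cap E(j,w)=\emptyset$ for all $j\le kL$. There is a coherent $k$-amount fit, with the same predictor $\Psi$ for every ratio, such that*

$$\rho\{\Psi(\mathbf X,\ell),N(t,1)\}\le C(1+|t|)L^{-\alpha/4}\qquad\text{for all }(\mathbf X,\ell,t)\in\mathcal D.$$

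*Proof.* Fix $\mathbf X$. A *representation* of $\ell\in\mathbb R^n$ is a list of records $(\mathbf X,\ell_i,t_i)\in\mathcal D$ with $\sum_i\ell_i=\ell$. Its *value* is $\sum_it_i$. Let $h(\ell)\in\{0,1,\dots,\infty\}$ be the least length of a representation, with $h(0)=0$.

If $h(\ell)<L$, let $T(\ell)$ be the midpoint of the largest and smallest values among the shortest representations. Otherwise put $T(\ell)=0$. Then $h$ is even and subadditive, and $T$ is odd. Compactness of $\mathcal D$ makes both Borel functions of $(\mathbf X,\ell)$.

Put $\omega=L^{-\alpha/4}$. For arbitrary columns $z_1,\dots,z_k$, define

$$K_{ab}=1-\min\{h(z_a-z_b)/L,1\}^\alpha,\qquad
\Gamma_{ab}=\frac{K_{ab}\,e^{i\omega T(z_a-z_b)}+L^{-1}1\{a=b\}}{1+L^{-1}}. \tag{3.2}$$

*Positive semidefiniteness.* Lemma A.1 shows that $K$ is positive semidefinite. Join $a$ and $b$ when $h(z_a-z_b)<L$. Choose a spanning forest of this graph, and numbers $\psi_a$ with $\psi_a-\psi_b=T(z_a-z_b)$ on its edges.

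Any other edge closes a cycle of at most $k$ edges. Concatenating shortest representations around the cycle gives a representation of zero with length below $kL$. By assumption its value lies in $(-w,w)$. The sum of $T$ around the cycle is the average of two such values. Therefore

$$|T(z_a-z_b)-(\psi_a-\psi_b)|\le w\qquad\text{whenever }K_{ab}\ne0 .$$

The Hermitian matrix with entries $K_{ab}e^{i\omega T(z_a-z_b)}$ is thus entrywise within $w$ of the positive semidefinite matrix with entries $K_{ab}e^{i\omega(\psi_a-\psi_b)}$. The difference has operator norm at most $kw=1/L$. Hence $\Gamma$ is positive semidefinite, with unit diagonal.

*The fit.* Draw a centered, circularly symmetric complex Gaussian vector $g$ with $Eg_a\bar g_b=\Gamma_{ab}$. Let $A_a\in[0,2\pi)$ be the argument of $g_a$, and set

$$Z_a^*=A_a/\omega+\xi_a, \tag{3.3}$$

where the $\xi_a$ are independent $N(0,1/2)$ variables, independent of $g$. The law of a subvector of $g$ is determined by the corresponding submatrix of $\Gamma$. By (3.2), that submatrix depends only on $\mathbf X$ and the differences within the subset. The forest does not enter it. The fit is therefore coherent.

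*Accuracy.* Suppose $a\ne b$, $z_a-z_b=\ell$ and $(\mathbf X,\ell,t)\in\mathcal D$. Then $h(\ell)\le1$, and the assumption for $j\le2$ gives $|T(\ell)-t|\le w$. With $\tau=|\Gamma_{ab}|$, we have $1-\tau\le2L^{-\alpha}=2\omega^4$. Write

$$g_a=e^{i\omega T(\ell)}g_b\left\{\tau+\sqrt{1-\tau^2}\,g'/g_b\right\},$$

where $g'$ is standard complex Gaussian and independent of $g_b$. Let $\Theta\in(-\pi,\pi]$ be the argument of the braces. By rotation invariance it is independent of the uniform variable $A_b$.

For $0<u\le\pi/2$, the event $|\Theta|>u$ requires $\sqrt{1-\tau^2}\,|g'/g_b|\ge\tau\sin u$. Since $P(|g'/g_b|^2\ge x)=1/(1+x)$, this event has probability at most $(1-\tau^2)/\sin^2u$. Integrating gives $E|\Theta|\le C\sqrt{1-\tau^2}\le C'\omega^2$.

Finally, $A_a-A_b=\omega T(\ell)+\Theta$ unless $A_b+\omega T(\ell)+\Theta$ leaves $[0,2\pi)$. That has probability at most $\omega|T(\ell)|+E|\Theta|$. Since $w\le\omega\le1$,

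$$E\left\{\left|\frac{A_a-A_b}{\omega}-t\right|\wedge1\right\}\le\omega|T(\ell)|+E|\Theta|+\frac{E|\Theta|}{\omega}+w\le C(1+|t|)\omega. \tag{3.4}$$

Adding $\xi_a-\xi_b\sim N(0,1)$ completes the proof. ∎

### 3.4 An unrestricted number of amounts

A *random linear fit* sets $Z_a^*=\langle W,z_a\rangle$, where the law of $W\in\mathbb R^n$ depends only on $\mathbf X$. It is coherent for every $k$. Apart from the variance floor, the Gaussian ridge and empirical residual predictors in TPD both have this form. The next result is a converse.

**Theorem 3.4 (Linear structure).**

*(a) Fix $\mathbf X$. Suppose that for every $k$ some target-preserving fit has the same predictor $\Psi$ for all of its ratios. Suppose also that $\Psi$ is weakly continuous, and that $\Psi(\lambda\ell)$ is $\Psi(\ell)$ scaled by $\lambda$ for all $\lambda\ge0$. Then there is a random vector $W$ such that $\Psi(\ell)$ is the law of $\langle W,\ell\rangle$ for all $\ell$.*

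*(b) Assume only (2.1) and (2.2). There is a measurable function $\varphi(\mathbf X,\ell)$ with*

$$\sup_{f\in\mathcal F}E_f\left|\varphi(\mathbf X,\ell)-e^{it-1/2}\right|\le2R_\infty. \tag{3.5}$$

*For almost every $\mathbf X$, there is a nonnegative measure $\nu_{\mathbf X}$ of mass at most one such that $\varphi(\mathbf X,\ell)=\int e^{i\langle W,\ell\rangle}\nu_{\mathbf X}(dW)$ for almost every $\ell$.*

*Proof of (a).* Let $\varphi(\ell)=\int e^{iy}\,\Psi(\ell)(dy)$, so that $\varphi(0)=1$. For any finite set of columns, the matrix with entries $\varphi(z_a-z_b)=Ee^{i(Z_a^*-Z_b^*)}$ is positive semidefinite. Bochner's theorem gives $\varphi(\ell)=Ee^{i\langle W,\ell\rangle}$. The characteristic function of $\Psi(\ell)$ at $\lambda\ge0$ is $\varphi(\lambda\ell)$, which is that of $\langle W,\ell\rangle$. ∎

Part (b) is proved in Appendix A.3. It is the form needed for minimax bounds, because it allows the predictor to change with $k$ and assumes neither continuity nor scaling.

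## 4 Sample sizes in two regression models

Let $n_k(\varepsilon)$ be the least $n$ for which $R_k\le\varepsilon$, where $2\le k\le\infty$.

### 4.1 Sparse linear regression

**Theorem 4.1 (Three orders of sample size).** *Let $X_0\sim N(0,I_p)$ and*

$$\mathcal F=\{x\mapsto x^\top\beta:\ \|\beta\|_0\le s,\ \|\beta\|_2\le1\},$$

*where $p\ge2$, $1\le s\le p^\gamma$ and $\gamma<1/2$. There are $c,\varepsilon_0>0$, depending only on $\gamma$, such that for $0<\varepsilon\le\varepsilon_0$,*

$$\begin{aligned}
c\,s\log p&\le n_2(\varepsilon)\le C_\varepsilon\,s\log p,\\
c\,s^2\log p&\le n_k(\varepsilon)\le C_{k,\varepsilon}\,s^2\log p\qquad(3\le k<\infty),\\
c\,p&\le n_\infty(\varepsilon)\le C_\varepsilon\,p .
\end{aligned}$$

*The upper bounds are attained by coherent fits. Moreover, if $n\le8(1-2\gamma)s^2\log p$, every three-amount fit satisfies $r(Q)+\eta(Q)\ge c_0$ for an absolute constant $c_0>0$.*

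The proof is in Appendix B. The middle lower bound rests on a single triangle. Two amounts differ by coefficients of order $1/s$ on an unknown support, with signs matched to $X_0$. Their ratio cannot be reliably distinguished from noise, so its predictor must report a mean near zero. A third amount differs from both by larger coefficients on the same support. The two ratios involving it are each typical of the model. Accurate predictions for them differ by a constant, so the three predictions do not close the triangle.

### 4.2 Multiplicative tables

The loss from a third amount can have any polynomial order. Let $X_0$ be uniform on $\{1,\dots,d\}^m$, representing $m\ge2$ categorical covariates with $d$ levels each. Let $\mathcal F$ consist of the products $f_u(x)=\prod_{l=1}^mu_l(x_l)$, where $u_l\in\{-1,1\}^d$.

**Proposition 4.2 (Empty cells).** *In this model $n_2(\varepsilon)\le C_\varepsilon md$. If $n\le d^m/2$, every three-amount fit satisfies $r(Q)+\eta(Q)\ge8^{-m}/60$.*

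*Proof.* The class has at most $2^{md}$ members, each with $f^2=1$. Choose $\hat f$ to maximize the sample mean of $f(X_i)$ times the observed log ratio. The sub-Gaussian maximal inequality gives $E\|\hat f-f\|_2^2\le C\sqrt{md/n}$. Predicting $N(\hat f(X_0),1)$ proves the first claim.

For the second, draw $u$ uniformly. For $A\subset\{1,\dots,m\}$, obtain $u^A$ by reversing the sign of $u_l(X_{0l})$ for each $l\in A$. Give record $A$ the regression function $(-1)^{|A|}f_{u^A}$ and the errors $(-1)^{|A|}e$. Each record has law $P_\pi$ for the uniform prior. The errors sum to zero, and

$$\sum_A(-1)^{|A|}f_{u^A}(x)=2^mf_u(X_0)\,1\{x=X_0\}.$$

If no observed household lies in the cell $X_0$, the $2^m$ records belong to $E(2^m,1)$. Hence $\Delta(2^m,1)\ge1-n/d^m\ge1/2$, and Theorem 3.1(a) applies. ∎

This cycle is the cube scheme for private information retrieval of Chor et al. (1998). No single regression function reveals the cell $X_0$, but their sum isolates it.

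### 4.3 Practical interpretation

Passing the diagnostic for one ratio says little about passing it for several. In sparse regression with $s\log p\ll n\ll s^2\log p$, separate fits predict each ratio consistently. No target-preserving joint fit of three amounts does so uniformly over the model. By (2.4), its augmented estimator retains a first-order excess MSE in the worst case. Allowing a vanishing sensitivity does not help.

Linear fitting is nevertheless unnecessary. If $s^2\log p\ll n\ll p$, an exactly coherent fit is consistent for each fixed $k$. No random linear fit is uniformly consistent there, because its risk is at least $R_\infty$.

The changes used in the lower bounds depend on the covariates of the imputed household. We do not show that a randomly drawn shift vector would detect them.

## 5 Conclusion

In the Gaussian log-ratio models considered here, target preservation has three regimes. It is free for two amounts. For any fixed number from three on, consistent prediction is possible exactly when typical records rarely form short inconsistent cycles. Exact coherence is then achievable whenever approximate pairwise preservation is. An unrestricted number of amounts imposes linear structure. Sparse regression separates the regimes, with sample sizes of order $s\log p$, $s^2\log p$ and $p$.

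The coherent construction uses knowledge of the model class and may be expensive to compute. We have not determined whether the exponent of order $1/k$ in Theorem 3.1 is necessary. Nor have we determined how quickly $k$ must grow before sparse regression requires order $p$ observations.

## A Positive definiteness, duality and limits

### A.1 Small powers of a metric

The following form of the Deza–Maehara (1990) theorem is proved for completeness.

**Lemma A.1.** *Let $d$ be a pseudometric on $k\ge2$ points with values in $[0,1]$, and let $\alpha=\log_2\{k/(k-1)\}$. The matrix $K_{ab}=1-d(a,b)^\alpha$ is positive semidefinite.*

*Proof.* Put $D=d^\alpha$ and $\kappa=2^\alpha-1=1/(k-1)$. Concavity gives $(u+v)^\alpha-v^\alpha\le\kappa u^\alpha$ for $0\le u\le v$. By the triangle inequality,

$$d(a,b)\le d(b,c)\quad\Longrightarrow\quad D(b,c)-D(a,c)\ge-\kappa D(a,b). \tag{A.1}$$

Let $x\in\mathbb R^k$, and let $\delta_a$ denote the coordinate vectors. While $x$ has entries of both signs, choose a closest pair with $x_a>0>x_b$ and subtract $\min(x_a,-x_b)(\delta_a-\delta_b)$. The remaining entries have one sign, which we may take to be positive.

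Each step makes at least one entry zero. The original vector is therefore $\sum_{i\le m}\lambda_iv_i$ with $m\le k$ and $\lambda_i>0$. The list consists of the selected differences, in nondecreasing order of distance, followed by coordinate vectors. Put $N_i=v_i^\top Kv_i$. This equals $2D(a,b)$ for $v_i=\delta_a-\delta_b$, and $1$ for a coordinate vector.

Let $v_i=\delta_a-\delta_b$. If entry $c$ is positive when this pair is selected, (A.1) gives $v_i^\top K\delta_c\ge-\kappa D(a,b)$. If it is negative, exchanging $a$ and $b$ gives the same bound for $-v_i^\top K\delta_c$. Two coordinate vectors have nonnegative inner product under $K$. Since the selected distances are nondecreasing and $D\le1$,

$$v_i^\top Kv_l\ge-\kappa\sqrt{N_iN_l}\qquad(i<l).$$

With $y_i=\lambda_i\sqrt{N_i}$, it follows that

$$x^\top Kx\ge\sum_iy_i^2-\kappa\sum_{i\ne l}y_iy_l\ge\{1-\kappa(m-1)\}\sum_iy_i^2\ge0.\qquad∎$$

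### A.2 Proof of Theorem 3.1(b) and (c)

We use multi-marginal duality (Kellerer, 1984). Let $P$ be a probability law on a Polish space $\Omega$, and let $E\subset\Omega^j$ be closed. The largest probability of $E$ under a coupling of $j$ copies of $P$ equals

$$\inf\Big\{\sum_i\int\phi_i\,dP:\ \phi_i\text{ Borel and integrable},\ \sum_i\phi_i(o_i)\ge1_E(o_1,\dots,o_j)\Big\}.$$

The infima of admissible $\phi_i$ have a nonnegative sum. Moving constants among them makes each $\phi_i$ nonnegative.

Write $\Delta=\max_{j\le J}\Delta(j,1/J)$ and fix $\epsilon>0$. First let $\pi$ be a finitely supported prior that is invariant under $f\mapsto-f$. For each $j\le J$, choose nonnegative dual functions for $E(j,1/J)$ and $P_\pi$ with total integral at most $\Delta+\epsilon$.

Remove all records at which one of these functions is at least $1/j$. By Markov's inequality, this removes probability at most $j(\Delta+\epsilon)$. No $j$-tuple of remaining records lies in $E(j,1/J)$. Do this for every $j\le J$, and remove the reflected sets too. Inner regularity then gives a compact symmetric set $\mathcal D$ that satisfies the conditions of Proposition 3.3 and

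$$P_\pi(\mathcal D^c)\le2J^2(\Delta+\epsilon)+\epsilon .$$

Since $\mathcal D$ is symmetric, the same bound holds for any prior whose symmetrization is $\pi$. Also $\rho\le1$ and $E|t|\le B$. Thus every finitely supported prior admits a coherent fit, with one predictor for all ratios, whose Bayes risk is at most

$$C(1+B)L^{-\alpha/4}+2J^2(\Delta+\epsilon)+\epsilon. \tag{A.2}$$

Take a finite net of $\mathcal F$ and apply the minimax theorem to the convex hull of these fits' risk vectors on the net. Some finite convex combination has every coordinate at most (A.2) plus $\epsilon$. The corresponding mixture of fits is coherent, and convexity of $\rho$ bounds its risk by that combination.

Replacing $f$ by $f'$ changes the expected loss of any predictor by at most $(\sqrt n/2+1)\|f-f'\|_2$. The first term comes from Pinsker's inequality and the second from the change in $t$. Refining the net and letting $\epsilon\to0$ proves (b).

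For (c), put $x=r(Q)+\eta(Q)$. Parts (a) and (b) give

$$R_k^c\le C(1+B)L^{-\alpha/4}+60(kL)^8x .$$

If $0<x<1$, choose $L=\lceil x^{-1/9}\rceil$ and use $\alpha/36\ge1/(36k\log2)\ge1/(25k)$. If $x=0$, let $L\to\infty$. If $x\ge1$, use $R_k^c\le1$. ∎

### A.3 Proof of Theorem 3.4(b)

For each $k$, take a target-preserving fit with risk at most $R_\infty+1/k$. Random relabeling gives it one predictor $\Psi_k$ for all ratios without increasing the risk. Put $\varphi_k(\mathbf X,\ell)=\int e^{iy}\,\Psi_k(\mathbf X,\ell)(dy)$. Since $|e^{iy}-e^{iy'}|\le2(|y-y'|\wedge1)$,

$$E_f|\varphi_k-e^{it-1/2}|\le2(R_\infty+1/k). \tag{A.3}$$

The $k\times k$ matrix with unit diagonal and off-diagonal entries $\varphi_k(\mathbf X,z_a-z_b)$ is positive semidefinite. Given nonzero $u\in L^1(\mathbb R^n)$, draw the $z_a$ independently from the density $|u|/\|u\|_1$. Evaluate the quadratic form at the coefficients $u(z_a)/|u(z_a)|$ and take expectations. This gives

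$$\iint\overline{u(z)}\,u(z')\,\varphi_k(\mathbf X,z-z')\,dz\,dz'\ge-\frac{\|u\|_1^2}{k-1}. \tag{A.4}$$

Take a weak-* convergent subsequence of $\varphi_k$ in $L^\infty$ of the product of the law of $\mathbf X$ and Lebesgue measure. Call the limit $\varphi$. Under $P_f$, the pair $(\mathbf X,\ell)$ has a density with respect to this product, and $t$ is a function of $\mathbf X$. Weak lower semicontinuity of the norm in $L^1(P_f)$ turns (A.3) into (3.5).

Integrate (A.4) over any measurable set of values of $\mathbf X$ and pass to the limit. Using a countable dense set of $u$ shows that, for almost every $\mathbf X$, the double integral for $\varphi$ is nonnegative for all $u\in L^1$. A measurable function with this property that is bounded by one agrees almost everywhere with the Fourier transform of a nonnegative measure of mass at most one (Folland, 1995, Chapters 3 and 4). ∎

### A.4 Unknown error laws

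Suppose instead that the model is a finite family of pairs $(f,G)$, closed under reflection, with $Ef(X_0)^2\le B^2$. Assume that each error law $G$ is atomless, with mean zero and variance at most one. The law to be predicted is $G$ shifted by $t$.

The proof of Theorem 3.1(a) uses no other property of the errors. Omit $\xi$ from (3.3). Then (3.4) and Appendix A.2 give a coherent random prediction $F(X_0)$ of the mean log ratios, with truncated absolute error bounded as in Theorem 3.1(b).

With $n+1$ observed households, choose a donor $I$ uniformly and train on the other $n$. Impute the donor's log amounts plus $F(X_0)-F(X_I)$, drawing the two predictions independently given the data. This version of the empirical residual method is coherent. By the triangle inequality, its risk is at most twice the bound in (b) plus $\max_GE\rho(\hat G,G)$, where $\hat G$ is the empirical law of $n+1$ errors.

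## B Sparse regression calculations

This appendix proves Theorem 4.1. Write $X$ for the $n\times p$ matrix of observed covariates.

### B.1 Lower bound for three amounts

Assume $n\le8(1-2\gamma)s^2\log p$ and put $a=1/4$. Independently of $\mathbf X$, choose a uniform $s$-subset $S$ of the coordinates, and let $b$ have independent $N(0,a^2/s)$ entries on $S$. Let $V_i=(a/s)\operatorname{sign}(X_{0i})$ for $i\in S$. Both vectors vanish off $S$, and $\|V\|_2^2=a^2/s$.

Put $\sigma^2=1-a^2/s$. Independently of all these variables, draw independent $e_3\sim N(0,\sigma^2I_n)$ and $e'\sim N(0,(1-\sigma^2/4)I_n)$. Then $e_1=e'-e_3/2$ and $e_2=-e'-e_3/2$ are standard normal, and $e_1+e_2+e_3=0$. Define three records by

$$\begin{aligned}
\ell_1&=X(b+V)+e_1,& t_1&=X_0^\top(b+V),\\
\ell_2&=-Xb+e_2,& t_2&=-X_0^\top b,\\
\ell_3&=-XV+e_3,& t_3&=0 .
\end{aligned}$$

The log ratios sum to zero, while $t_1+t_2+t_3=(a/s)\sum_{i\in S}|X_{0i}|$. For this sum to fall below $1/40$, at least half of these $|X_{0i}|$ must be below $0.2$. By Markov's inequality this has probability at most $0.32$. Also $P(\|b\|_2>3a)\le1/9$, and outside that event both $b$ and $b+V$ have norm at most one.

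We next compare the first and third records with the model. Given $(\mathbf X,S)$, let $\Lambda_1$ be the density of the law of $b+V$ relative to that of $b$, evaluated at $b+V$. The Gaussian shift formula gives $E\Lambda_1=\exp(s\|V\|_2^2/a^2)=\exp(1)$.

Let $\Lambda_3$ be the density of the law of $(\mathbf X,\ell_3)$ relative to the model with $\beta=0$, evaluated at $(\mathbf X,\ell_3)$. Given $(X_0,S)$, each observed row is jointly Gaussian, with standard marginals and cross-covariance $-V$. By Mehler's expansion, the one-row likelihood ratios for $V$ and $V'$ have null inner product $\sum_{m\ge0}\langle V,V'\rangle^m$.

For independent supports $S,S'$, we have $\langle V,V'\rangle=a^2|S\cap S'|/s^2\le1/16$. Therefore

$$E\Lambda_3=E(1-\langle V,V'\rangle)^{-n}\le E\exp\Big(\frac{n|S\cap S'|}{8s^2}\Big)\le\exp\Big\{\frac{s^2}{p}\exp\Big(\frac{n}{8s^2}\Big)\Big\}\le\exp(1).$$

The second inequality bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963). The last uses $s^2\le p^{2\gamma}$ and the bound on $n$.

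Restrict the joint law of the records to the event

$$\|b\|_2\le3a,\qquad t_1+t_2+t_3\ge1/40,\qquad\Lambda_1\le30,\qquad\Lambda_3\le30 .$$

Its probability is at least $1-1/9-0.32-2\exp(1)/30>1/3$. Let $\pi$ be the equal mixture of a point mass at zero and the law of $b\,1\{\|b\|_2\le1\}$. Each marginal of the restricted law is at most $60P_\pi$. Dividing by 60 gives

$$\Delta(3,1/40)\ge1/180 .$$

Theorem 3.1(a) now gives $r(Q)+\eta(Q)\ge c_0$. Since $R_k\ge R_3$, the lower bound holds for all $k\ge3$.

### B.2 Upper bound for a fixed number of amounts

Fix $J$ and $\delta\in(0,1)$, and put $\lambda=2\delta^{-1}\sqrt{n\log p}$. Call a record *regular* if both of the following hold.

1. Every $Js$-sparse vector $v$ satisfies $\|Xv\|_2^2\ge n\|v\|_2^2/4$.
2. Some $s$-sparse $\beta$ satisfies
$$t=X_0^\top\beta,\qquad\sum_{i:\beta_i\ne0}X_{0i}^2\le s/\delta,\qquad\|X^\top(\ell-X\beta)\|_\infty\le\lambda .$$

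The residual constraint is that of Candès and Tao (2007).

For $m\le n$, the smallest singular value of an $n\times m$ standard Gaussian matrix is below $\sqrt n-\sqrt m-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). A union bound over supports shows that condition 1 fails with probability at most $\delta$ once $n\ge C\{Js\log p+\log(1/\delta)\}$.

Since $E\|X^\top e\|_\infty\le2\sqrt{n\log p}$, Markov's inequality shows that the true coefficient violates condition 2 with probability at most $2\delta$. Under every $P_\pi$, a record is thus regular with probability at least $1-3\delta$.

Take $j\le J$ regular records that share $\mathbf X$ and satisfy $\sum_i\ell_i=0$. Let $v$ be the sum of their coefficient vectors. Then $Xv$ is minus the sum of their residuals, so

$$n\|v\|_2^2/4\le\|Xv\|_2^2\le J\lambda\|v\|_1\le J\lambda\sqrt{Js}\,\|v\|_2. \tag{B.1}$$

Cauchy–Schwarz on the union of the supports gives

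$$\Big|\sum_it_i\Big|=|X_0^\top v|\le\sqrt{Js/\delta}\,\|v\|_2\le8J^2\delta^{-3/2}s\sqrt{\log p/n}.$$

For $n\ge C_{J,\delta}s^2\log p$, this is less than $1/J$. Every tuple in $E(j,1/J)$ then contains an irregular record, so $\Delta(j,1/J)\le3J\delta$.

In Theorem 3.1(b), choose $L$ to make the first term at most $\varepsilon/3$. Then choose $\delta$ so that $6J^3\delta\le\varepsilon/3$. This gives $R_k^c<\varepsilon$ for $n\ge C_{k,\varepsilon}s^2\log p$.

### B.3 An unrestricted number of amounts

Fit every log amount by least squares and add independent $N(0,1/2)$ noise. This fit is coherent for every $k$. For $n>p+1$, its risk is at most $\{p/(n-p-1)\}^{1/2}$, which proves the upper bound.

For the lower bound, let $\beta$ be a uniformly chosen coordinate vector, and take $\varphi$ from Theorem 3.4(b). Here $t$ is standard normal, so (3.5) gives

$$E\{\operatorname{Im}\varphi(\mathbf X,\ell)\sin t\}\ge e^{-1/2}E\sin^2t-2R_\infty\ge\tfrac14-2R_\infty. \tag{B.2}$$

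Let $X^{(i)}$ be column $i$ of $X$. Integrating over the errors and $\beta$ shows that the left side equals

$$E\int e^{-\|W\|_2^2/2}\,U(W)\,\nu_{\mathbf X}(dW),\qquad U(W)=\frac1p\sum_{i=1}^p\sin\langle W,X^{(i)}\rangle\,\sin X_{0i}.$$

The signs $\epsilon_i$ of $\sin X_{0i}$ are independent Rademacher variables. They are independent of $X$ and of the magnitudes $|\sin X_{0i}|$. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) gives

$$E\sup_{\|W\|_2\le m}|U(W)|\le\frac{2m}{p}\,E\Big\|\sum_i\epsilon_iX^{(i)}\Big\|_2\le2m\sqrt{n/p}.$$

Split $\mathbb R^n$ into the shells $m-1\le\|W\|_2<m$. Since $\nu_{\mathbf X}$ has mass at most one, the left side of (B.2) is at most

$$\sum_{m\ge1}2m\,e^{-(m-1)^2/2}\sqrt{n/p}\le6\sqrt{n/p}.$$

Hence $R_\infty\ge1/8-3\sqrt{n/p}$.

### B.4 Two amounts

This case is the classical sparse regression bound (Raskutti et al., 2011), transferred to the loss $\rho$.

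For the upper bound, choose any $s$-sparse $\hat\beta$ with $\|X^\top(\ell-X\hat\beta)\|_\infty\le\lambda$, or zero if there is none. Predict $N(X_0^\top\hat\beta,1)$. For $n\ge C_\delta s\log p$, the calculation (B.1) with $J=2$ gives $\|\hat\beta-\beta\|_2\le C\delta^{-1}\sqrt{s\log p/n}$ with probability at least $1-2\delta$. Since $X_0$ is independent of $\hat\beta$, the risk is at most this bound plus $2\delta$.

For the lower bound, we may assume that $s\log p$ exceeds a large constant. The Varshamov–Gilbert bound supplies $\exp(c's\log p)$ unit $s$-sparse vectors whose mutual distances are bounded below, with $c'>0$ depending on $\gamma$. Their conditional laws are separated by a constant in the metric $E_{X_0}\rho$. A predictor with small risk therefore identifies the true vector with high probability, by the minimum-distance rule. The pairwise Kullback–Leibler divergences are at most $2n$, so Fano's inequality requires $n\ge c\,s\log p$. ∎

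## References

Aitchison, J. (1986). *The Statistical Analysis of Compositional Data*. Chapman and Hall.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 45, 615–646.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35, 2313–2351.

Charikar, M., Makarychev, K. and Makarychev, Y. (2009). Integrality gaps for Sherali–Adams relaxations. *Proceedings of the 41st ACM Symposium on Theory of Computing*, 283–292.

Chor, B., Goldreich, O., Kushilevitz, E. and Sudan, M. (1998). Private information retrieval. *Journal of the ACM*, 45, 965–981.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

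Deza, M. and Maehara, H. (1990). Metric transforms and Euclidean embeddings. *Transactions of the American Mathematical Society*, 317, 661–671.

Folland, G. B. (1995). *A Course in Abstract Harmonic Analysis*. CRC Press.

Goemans, M. X. and Williamson, D. P. (2004). Approximation algorithms for MAX-3-CUT and other problems via complex semidefinite programming. *Journal of Computer and System Sciences*, 68, 442–470.

Greenacre, M., Grunsky, E., Bacon-Shone, J., Erb, I. and Quinn, T. (2023). Aitchison's compositional data analysis 40 years on: a reappraisal. *Statistical Science*, 38, 386–410.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Kellerer, H. G. (1984). Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 67, 399–432.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

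McConway, K. J. (1981). Marginalization and linear opinion pools. *Journal of the American Statistical Association*, 76, 410–414.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57, 6976–6994.

Scealy, J. L. and Welsh, A. H. (2014). Colours and cocktails: compositional data analysis 2013 Lancaster lecture. *Australian & New Zealand Journal of Statistics*, 56, 145–169.

TPD. *Target-preserving diagnostics* (running title). Manuscript.
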